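\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\Y}{\mathcal Y}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Pooled Unit Root Asymptotics via Band Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A simpler derivation is given for the limiting distributions of the
overlapping-block unit root statistics of Otto (2020). Under small-$b$
asymptotics, one estimate for band matrices removes the trend and the initial
value and reduces the local alternative to a shift in the mean. Under fixed-$b$
asymptotics, one lemma covers both the original and the time-transformed series.
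The null distributions are confirmed. The limits originally stated under local
alternatives are shown to be incorrect, and the correct ones are proved for all
blocklength rates and all trends of bounded variation. A step that is missing
from the original fixed-$b$ argument is also supplied.
\end{abstract}

\section{Introduction}

It has been known since Perron (1989) that a neglected change in the trend can
make a stationary series look integrated. Otto (2020) avoided modeling the trend
by pooling Dickey-Fuller regressions over all overlapping blocks of length $B$ in
a sample of size $T$. His main result, Theorem 3, gives the limits of two
heteroskedasticity-robust pseudo $t$-statistics for the root
$\rho=1-c/\sqrt{BT}$, $c\ge0$. One statistic is designed for $B/T\to0$
(small-$b$), and the other for $B/T\to b\in(0,1)$ (fixed-$b$).

These statistics are close relatives of the variance ratio of Lo and MacKinlay
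(1988). Richardson and Stock (1989) studied that ratio for horizons proportional
to $T$, and Chen and Deo (2006) for horizons that grow more slowly. Phillips
(1987) obtained Ornstein-Uhlenbeck limits for roots near unity, and Cavaliere
(2005) allowed for changing variances. Cavaliere and Taylor (2008) introduced the
time transformation used by the fixed-$b$ test, which Kurozumi et al.\ (2021)
applied to tests for bubbles. For the pooled statistics, the only proof known to
us is the original one.

That proof expands the numerator and the denominator into twelve multiple sums
and evaluates a martingale array on three ranges of indices. We observe instead
that both are quadratic forms with a band matrix. One norm estimate
(Lemma~\ref{lem:band}) then replaces the expansions, and what remains in the
small-$b$ case is an expectation and Lyapunov's theorem. The devices themselves
are familiar. Quadratic forms of a linear process are approximated by forms in
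the innovations in Bhansali et al.\ (2007), for example, and cutting a sum into
independent pieces is the method of Hoeffding and Robbins (1948). In the
fixed-$b$ case we keep the telescoping identity used by Otto (2020).

We prove the theorem for the same statistics, all $c\ge0$, and both regimes, but
three points need attention. First, the original statement is false for $c>0$.
The small-$b$ mean is half of the stated value, and the fixed-$b$ mean reversion
rate is $c/\sqrt b$, measured in untransformed time, rather than $c/b$. For $c=0$
nothing changes. Second, the fourth moments must be bounded uniformly, as they
are in the original proofs. Third, the fixed-$b$ result requires the limit of the
sum of squared increments of a series that is sampled at data-dependent times.
The original proof takes this limit for granted. It is established in
Lemma~\ref{lem:qv}, whose proof is the longest one here and is an addition rather
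than a simplification. The extension to pre-whitened series (Theorem 4 in Otto
2020) is not treated.

Section~\ref{sec:est} deals with the pooled estimator and the variance
estimators. Section~\ref{sec:t} states the main theorem and compares it with the
original version, and Section~\ref{sec:concl} concludes. All proofs are in the
Appendix, and they use no result from Otto (2020).

Throughout, $B,T\to\infty$, and $C$ is a generic constant. We write $W$ for a
standard Brownian motion and $\Rightarrow$ for weak convergence in $D[0,1]$. The
Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by
$\|\cdot\|_F$.

\section{The pooled estimator as a ratio of quadratic forms}\label{sec:est}

Fix $c\ge0$, let $h=(BT)^{-1/2}$ and $a=ch$, and consider
\[
 y_t=d_t+x_t,\qquad x_t=\rho x_{t-1}+u_t,\qquad \rho=1-a,\qquad t=1,\dots,T,
\]
where $T$ is large enough that $a<1$. Both of the following assumptions are in
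force in all statements.

\begin{assumption}[trend and initial value]
$d_t=d(t/T)$ for a function $d$ of bounded variation on $[0,1]$, and
$x_0=O_P(1)$.
\end{assumption}

\begin{assumption}[errors]
For each $T$, the variables $u_1,\dots,u_T$ are independent and centered, with
$E[u_t^2]=\sigma_t^2=\sigma^2(t/T)$ and $E[u_t^4]\le C$. Here $\sigma$ is a
deterministic, positive, bounded c\`adl\`ag function.
\end{assumption}

The first assumption includes all piecewise Lipschitz trends. In the second one,
finiteness of each fourth moment would not suffice. If $u_t=\pm2^t$ with
probability $4^{-t}/2$ each and $u_t=0$ otherwise, then $\sigma\equiv1$, yet all
errors vanish with probability at least $2/3$. We write
$\bar\sigma^2=\int_0^1\sigma^2(r)\dd r$ for the average variance and
$\eta(s)=\bar\sigma^{-2}\int_0^s\sigma^2(r)\dd r$ for the variance profile.

For any series $z=(z_1,\dots,z_T)$, let
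\[
 \Y_1(z)=\frac{1}{B^{3/2}T^{1/2}}\sum_{j=1}^{T-B}\sum_{t=2}^B
 \Delta z_{j+t}(z_{j+t-1}-z_j),\qquad
 \Y_2(z)=\frac{1}{B^2T}\sum_{j=1}^{T-B}\sum_{t=2}^B(z_{j+t-1}-z_j)^2.
\]
The pooled estimator is $\hat\rho=1+h\Y_1(y)/\Y_2(y)$. Let
$\Delta y=(\Delta y_1,\dots,\Delta y_T)'$, with $y_0=d(0)+x_0$. Writing each
difference as a sum of increments gives
\[
 \Y_1(y)=h\,\Delta y'A\,\Delta y,\qquad \Y_2(y)=T^{-1}\Delta y'M\,\Delta y,
\]
where, with $1\le j\le T-B$ and $1\le i<B$,
\[
 A_{kl}=B^{-1}\#\{j: j<k<l\le j+B\},\qquad
 M_{kl}=B^{-2}\#\{(j,i): k,l\in(j,j+i]\}.
\]
In the interior rows $B<k\le T-B$,
\begin{equation}\label{eq:interior}
 A_{k,k+m}=1-\frac mB\quad(1\le m\le B),\qquad M_{kk}=\frac{B-1}{2B}.
\end{equation}
Call a deterministic $T\times T$ matrix a \emph{band matrix} if its entries lie in
$[0,1]$ and vanish for $|k-l|\ge B$. Both $A$ and $M$ are of this kind.

\begin{lemma}\label{lem:band}
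Let $B/T\to0$, let $\xi_t=\sum_{s=1}^t\rho^{t-s}u_s$, and let $w_t=\Delta\xi_t$.
For any sequence of band matrices $N$,
\[
 h\,\Delta y'N\Delta y=h\big(u'Nu-E[u'Nu]\big)+hE[w'Nw]+o_P(1).
\]
\end{lemma}

The trend and the initial value have disappeared, and $c$ enters only through an
expectation. Evaluating it leads to the small-$b$ limit.

\begin{theorem}\label{thm:sb}
If $B/T\to0$, then
\[
 \Y_1(y)\dto\mathcal N\Big(-\frac c4\bar\sigma^2,\
 \frac13\int_0^1\sigma^4(r)\dd r\Big),\qquad \Y_2(y)\pto\frac12\bar\sigma^2.
\]
\end{theorem}

For $B/T\to b\in(0,1)$, the starting point is the expansion of a square,
\begin{equation}\label{eq:square}
 2\sum_{t=2}^B\Delta z_{j+t}(z_{j+t-1}-z_j)
 =(z_{j+B}-z_j)^2-\sum_{t=1}^B(\Delta z_{j+t})^2.
\end{equation}
It shows that only the path of a series and its quadratic variation matter.
Define
\begin{align*}
 F_1(Z,q)&=\frac1{2b^{3/2}}\int_0^{1-b}
 \big[(Z(r+b)-Z(r))^2-(q(r+b)-q(r))\big]\dd r,\\
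 F_2(Z)&=\frac1{b^2}\int_0^{1-b}\int_r^{r+b}(Z(s)-Z(r))^2\dd s\dd r.
\end{align*}

\begin{lemma}\label{lem:fb}
Let $B/T\to b\in(0,1)$, and set $z_0=z_1$. Suppose that
$T^{-1/2}z_{\lfloor rT\rfloor}\Rightarrow\bar\sigma Z(r)$ and that
$T^{-1}\sum_{t=2}^{\lfloor rT\rfloor}(\Delta z_t)^2\pto\bar\sigma^2q(r)$ for each
$r$, where $Z$ is a continuous process and $q$ is a continuous function. Then
$(\Y_1(z),\Y_2(z))\dto\bar\sigma^2(F_1(Z,q),F_2(Z))$.
\end{lemma}

\begin{theorem}\label{thm:fb}
Let $B/T\to b\in(0,1)$, $\gamma=c/\sqrt b$, and
$J(r)=\int_0^re^{-\gamma(r-s)}\dd W(\eta(s))$. Then
$T^{-1/2}y_{\lfloor rT\rfloor}\Rightarrow\bar\sigma J(r)$, and
\[
 (\Y_1(y),\Y_2(y))\dto\bar\sigma^2(F_1(J,\eta),F_2(J)),
\]
where $F_2(J)>0$ almost surely.
\end{theorem}

In particular, $\hat\rho=1+O_P(h)$ in both regimes. The nuisance parameters are
estimated from $\hat u_t=y_t-\hat\rho y_{t-1}$. For $2\le k\le T$, let
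\[
 \bar u_k=\frac1{k-1}\sum_{t=2}^k\hat u_t,\qquad e_k=\hat u_k-\bar u_k,\qquad
 V_k=\sum_{t=2}^k(\hat u_t-\bar u_k)^2,
\]
with $V_1=0$, and let $s_j^2$ be the sample variance, with divisor $B$, of
$\hat u_{j+1},\dots,\hat u_{j+B}$. In this notation, the estimators of Otto (2020)
are
\[
 \hat\sigma^2=\frac{V_T}{T-2},\qquad
 \hat\kappa^2=\frac{\sum_{j=1}^{T-B}(\hat u_{j+1}-\bar u_T)^2s_j^2}
 {\sum_{j=1}^{T-B}s_j^2},\qquad
 \hat\eta(s)=\frac{V_k+(sT-k)e_{k+1}^2}{V_T},
\]
where $k=\lfloor sT\rfloor$, and $\hat\eta(s)=0$ for $s\le2/T$. The updating
formula for a sum of squares reads $e_k^2=\frac{k-2}{k-1}\Delta V_k$. Hence
$\hat\eta$ is nondecreasing and right-continuous, with a jump of size
$\Delta V_k/((k-1)V_T)$ at $k/T$. Its inverse is understood as
$\hat\eta^{-1}(r)=\inf\{s\in[0,1]:\hat\eta(s)\ge r\}$.

\begin{lemma}\label{lem:var}
\begin{itemize}
\item[(a)] If $B/T\to0$, then
$\hat\kappa^2\pto\bar\sigma^{-2}\int_0^1\sigma^4(r)\dd r$.
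\item[(b)] If $B/T\to b\in(0,1)$, then
$\max_k|V_k-\sum_{t\le k}\sigma_t^2|=O_P(T^{1/2})$,
$\hat\sigma^2\pto\bar\sigma^2$, and
$\sup_r|\hat\eta^{-1}(r)-\eta^{-1}(r)|\pto0$.
\end{itemize}
\end{lemma}

\section{Limits of the pseudo $t$-statistics}\label{sec:t}

The time-transformed series is $\tilde y_t=y_{k_t}$, where
$k_t=\lfloor T\hat\eta^{-1}(t/T)\rfloor$. The two test statistics are
\[
 \tau\text{-SB}=\frac{\Y_1(y)}{\hat\kappa v_T\sqrt{\Y_2(y)}},\qquad
 \tau\text{-FB}=\frac{\Y_1(\tilde y)}{\hat\sigma\sqrt{\Y_2(\tilde y)}},\qquad
 \text{with}\quad v_T^2=\frac{(T-B)(2B-1)-2(B-2)}{3B(T-B)}.
\]
Lemma~\ref{lem:fb} calls for the quadratic variation of $\tilde y$. Weak
convergence of the path does not determine it, and the times $k_t$ depend on the
very increments that are being summed.

\begin{lemma}\label{lem:qv}
If $B/T\to b\in(0,1)$, then
$T^{-1}\sum_{t=2}^{\lfloor rT\rfloor}(\Delta\tilde y_t)^2\pto\bar\sigma^2r$ for
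each $r\in[0,1]$.
\end{lemma}

One could bypass this lemma by substituting $B\hat\sigma^2$ for the last sum in
\eqref{eq:square}, in the manner of Kurozumi et al.\ (2021). That would be a
different statistic, and we keep the original one.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] If $B/T\to0$, then
\[
 \tau\text{-SB}\dto\mathcal N\Bigg(-\frac{c\sqrt3}{4}\,
 \frac{\int_0^1\sigma^2(r)\dd r}{\sqrt{\int_0^1\sigma^4(r)\dd r}},\ 1\Bigg).
\]
\item[(b)] If $B/T\to b\in(0,1)$, then
\[
 \tau\text{-FB}\dto
 \frac{\int_0^{1-b}(G(r+b)-G(r))^2\dd r-b(1-b)}
 {2\sqrt{b\int_0^{1-b}\int_r^{r+b}(G(s)-G(r))^2\dd s\dd r}},
\]
where
$G(r)=J(\eta^{-1}(r))=\int_0^re^{-(\eta^{-1}(r)-\eta^{-1}(s))c/\sqrt b}\dd W(s)$.
\end{itemize}
\end{theorem}

For $c=0$ we have $G=W$, and both parts agree with Theorem 3 of Otto (2020). His
critical values are therefore valid. For $c>0$ both parts differ from his.

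In (a), the original statement has $\sqrt3/2$ in place of $\sqrt3/4$. The
discrepancy arises in the proof of his Lemma 2(a), where the term that is
quadratic in $\rho-1$ is discarded. With constant $\sigma$, the variance of $x_t$
is close to $\sigma^2/(2a)$ for most $t$, and that term contributes $c\sigma^2/4$.
The simulations in his Table 3 are in line with the correction. For $T=100$,
$B=10$, and $\rho=0.9$, the reported power at the $5\%$ level is $0.346$. The
original formula predicts $0.86$, whereas (a) predicts $0.39$.

In (b), the original statement has $\int_0^re^{-(r-s)c/b}\dd W(s)$ in place of
$G(r)$. To see that the two claims are incompatible, take $\sigma$ constant, so
that $G$ is an Ornstein-Uhlenbeck process with rate $\gamma=c/\sqrt b$. If both
held for all $c$, the limit law would be the same at the rates
$\gamma,\gamma b^{-1/2},\gamma b^{-1},\dots$. However,
$E[G(r)^2]\le1/(2\gamma)$, so the ratio in (b) tends to $-\infty$ in probability as
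$\gamma\to\infty$.

\section{Conclusion}\label{sec:concl}

Once the pooled statistics are written as quadratic forms with a band matrix,
their small-$b$ theory reduces to a norm estimate, an expectation, and Lyapunov's
theorem. Their fixed-$b$ theory reduces to the limits of the path and of its
quadratic variation. The tests of Otto (2020) have the stated null distributions
under any trend of bounded variation, while their local power should be computed
from Theorem~\ref{thm:main}.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Bercu, B.\ and Touati, A.\ (2008). Exponential inequalities for self-normalized
martingales with applications. \emph{Annals of Applied Probability} 18,
1848--1869.

Bhansali, R.\,J., Giraitis, L., and Kokoszka, P.\,S.\ (2007). Approximations and
limit theory for quadratic forms of linear processes. \emph{Stochastic Processes
and their Applications} 117, 71--95.

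Burkholder, D.\,L.\ (1973). Distribution function inequalities for martingales.
\emph{Annals of Probability} 1, 19--42.

Cavaliere, G.\ (2005). Unit root tests under time-varying variances.
\emph{Econometric Reviews} 23, 259--292.

Cavaliere, G.\ and Taylor, A.\,M.\,R.\ (2008). Time-transformed unit root tests
for models with non-stationary volatility. \emph{Journal of Time Series Analysis}
29, 300--330.

Chen, W.\,W.\ and Deo, R.\,S.\ (2006). The variance ratio statistic at large
horizons. \emph{Econometric Theory} 22, 206--234.

Costello, K., Tao, T., and Vu, V.\ (2006). Random symmetric matrices are almost
surely nonsingular. \emph{Duke Mathematical Journal} 135, 395--413.

Hoeffding, W.\ and Robbins, H.\ (1948). The central limit theorem for dependent
random variables. \emph{Duke Mathematical Journal} 15, 773--780.

Kurozumi, E., Skrobotov, A., and Tsarev, A.\ (2021). Time-transformed test for
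bubbles under non-stationary volatility. arXiv:2012.13937.

Lo, A.\,W.\ and MacKinlay, A.\,C.\ (1988). Stock market prices do not follow
random walks: Evidence from a simple specification test. \emph{Review of Financial
Studies} 1, 41--66.

Otto, S.\ (2020). Unit root testing with slowly varying trends. arXiv:2003.04066.

Perron, P.\ (1989). The great crash, the oil price shock, and the unit root
hypothesis. \emph{Econometrica} 57, 1361--1401.

Phillips, P.\,C.\,B.\ (1987). Towards a unified asymptotic theory for
autoregression. \emph{Biometrika} 74, 535--547.

Prokhorov, Yu.\,V.\ (1956). Convergence of random processes and limit theorems in
probability theory. \emph{Theory of Probability and Its Applications} 1, 157--214.

Richardson, M.\ and Stock, J.\,H.\ (1989). Drawing inferences from statistics
based on multiyear asset returns. \emph{Journal of Financial Economics} 25,
323--348.
\par\endgroup

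\appendix
\section*{Appendix: Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Auxiliary results}

\emph{Moments.} For a deterministic vector $g$, matrix $D$, and strictly upper
triangular matrix $U$,
\begin{equation}\label{eq:mom}
 \Var[u'Du]\le C\|D\|_F^2,\qquad E[(g'u)^4]\le C\|g\|^4,\qquad
 E[(u'Uu)^4]\le C\|U\|_F^4.
\end{equation}
The first bound holds because the products $u_ku_l$, $k\le l$, are uncorrelated.
For martingale differences $\zeta_t$, the inequalities of Burkholder (1973) and
Minkowski give $E[(\sum\zeta_t)^4]^{1/2}\le C\sum E[\zeta_t^4]^{1/2}$. The other two
bounds follow by taking $\zeta_t=g_tu_t$ and then
$\zeta_t=u_t\sum_{k<t}U_{kt}u_k$. Moreover, $\sigma$ is bounded and continuous
almost everywhere, so bounded convergence yields
\begin{equation}\label{eq:cont}
 \frac1T\sum_k\max_{|l-k|\le B}|\sigma_l^2-\sigma_k^2|\to0
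 \qquad\text{if }B/T\to0.
\end{equation}

\emph{Increments.} Let $K_{ts}=a\rho^{t-1-s}1_{\{s<t\}}$. The entries of $K$ lie in
$[0,a]$, and its row and column sums are at most one. Hence $\|K\|\le1$ and
$\|K\|_F^2\le aT$. From $x_t=\xi_t+\rho^tx_0$ and $w_t=u_t-a\xi_{t-1}$,
\begin{equation}\label{eq:dec}
 \Delta y=w+f,\qquad w=(I-K)u,\qquad |f_t|\le(1+|x_0|)\bar f_t,
\end{equation}
where $\bar f_t=|\Delta d_t|+a\rho^{t-1}$ is deterministic and
$\sum_t\bar f_t\le C$. With $S_t=\sum_{s\le t}u_s$, summation gives
$\xi=(I-K)S$, since lower triangular Toeplitz matrices commute.

\emph{Residuals.} By Kolmogorov's inequality, $\max_k|S_k|$ and
$\max_k|\sum_{t\le k}(u_t^2-\sigma_t^2)|$ are $O_P(T^{1/2})$. As
$\max_t|\xi_t|\le2\max_t|S_t|$, so are $\max_t|x_t|$ and $\max_t|y_t|$. Let
$z_t=y_t-\varrho y_{t-1}$ for any $\varrho=1+O_P(h)$. Then, uniformly in $t$,
\begin{equation}\label{eq:res}
 z_t-u_t=\Delta d_t-ax_{t-1}+(1-\varrho)y_{t-1}=\Delta d_t+O_P(B^{-1/2}).
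\end{equation}
If $B/T\to b>0$, this and the Cauchy-Schwarz inequality imply
\begin{equation}\label{eq:resfb}
 \sum_{t=2}^T(z_t-u_t)^2=O_P(1),\qquad
 \max_k\Big|\sum_{t=2}^k(z_t^2-\sigma_t^2)\Big|=O_P(T^{1/2}).
\end{equation}

\subsection{Proof of Lemma \ref{lem:band}}

By \eqref{eq:dec}, $\Delta y'N\Delta y-w'Nw=f'(N+N')w+f'Nf$. Each coordinate of
$(N+N')(I-K)u$ has the form $g'u$ with $\|g\|^2\le CB$. Since
$\sum_t\bar f_t\le C$, the difference is $O_P(B^{1/2})=o_P(1/h)$. Next,
$w'Nw-u'Nu=u'Du$ with $D=K'NK-K'N-NK$. As $\|N\|\le2B$, we have
$\|D\|_F\le3\|N\|\|K\|_F\le6B\sqrt{aT}$, and therefore
\[
 \Var[h\,u'Du]\le Ch^2B^2aT=CaB=Cc\sqrt{B/T}\to0.
\]
Thus $h\,u'Du$ may be replaced by its expectation. \qed

\subsection{Proof of Theorem \ref{thm:sb}}

\emph{Expectations.} Let $m_k=E[\xi_k^2]$ and $g_k=E[w_k\xi_k]$. Since
$am_k\le C$, the numbers $g_k=\sigma_k^2-a\rho m_{k-1}$ are bounded, and
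\[
 E[w_k^2]=\sigma_k^2+O(a),\qquad E[w_kw_l]=-a\rho^{l-k-1}g_k\quad(k<l).
\]
Summing the identity $2w_k\xi_k=\xi_k^2-\xi_{k-1}^2+w_k^2$ gives
$2\sum_kg_k=m_T+\sum_kE[w_k^2]$. Now use \eqref{eq:interior}, noting that
$1\ge\rho^B\ge1-aB\to1$ and that only $2B=o(T)$ rows are not interior:
\begin{align*}
 hE[w'Aw]&=-\frac cT\sum_kg_k\,\frac1B\sum_{l>k}A_{kl}\rho^{l-k-1}
 =-\frac c{2T}\sum_kg_k+o(1)=-\frac{cm_T}{4T}-\frac c4\bar\sigma^2+o(1),\\
 \frac1TE[w'Mw]&=\frac1T\sum_kM_{kk}\sigma_k^2+O(aB)=\frac12\bar\sigma^2+o(1).
\end{align*}
Here $cm_T/T=am_T\sqrt{B/T}\to0$. Since $T^{-1}\le h$ and
$\Var[T^{-1}u'Mu]\le CB/T$, Lemma~\ref{lem:band} gives the limit of $\Y_2(y)$. For
$\Y_1(y)$, it remains to find the limit of the centered variable $h\,u'Au$.

\emph{Normality.} By \eqref{eq:interior} and \eqref{eq:cont},
\[
 \Var[h\,u'Au]=\frac1{BT}\sum_{k<l}A_{kl}^2\sigma_k^2\sigma_l^2
 \to\frac13\int_0^1\sigma^4(r)\dd r.
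\]
Cut $\{1,\dots,T\}$ after every $L=\lceil\sqrt{BT}\rceil$ indices, and delete the
terms $hA_{kl}u_ku_l$ that straddle a cut. There are at most $B^2$ nonzero ones
per cut, so their sum has variance at most $Ch^2B^2T/L=CB/L\to0$. What is left is a
sum of $\lceil T/L\rceil$ independent centered variables. By \eqref{eq:mom}, their
fourth moments add up to at most $C(T/L)h^4(LB)^2=CL/T\to0$. Lyapunov's theorem
completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:fb}}

The sums of squared increments are monotone in $r$ and have a continuous limit, so
they converge uniformly in probability. By \eqref{eq:square}, $\Y_1(z)$ and
$\Y_2(z)$ are Riemann sums for $F_1$ and $F_2$, evaluated at the two normalized
processes. Such sums converge whenever their arguments converge uniformly to
continuous functions. The extended continuous mapping theorem therefore applies.
\qed

\subsection{Proof of Theorem \ref{thm:fb}}

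The variables $T^{-1/2}u_t$ are independent and centered, they satisfy Lyapunov's
condition, and the variances of their partial sums converge uniformly to
$\bar\sigma^2\eta(r)$. Under these conditions, the invariance principle (Prokhorov
1956) states that
$T^{-1/2}S_{\lfloor rT\rfloor}\Rightarrow\bar\sigma W(\eta(r))$. We have
$\xi=(I-K)S$, $aT\to\gamma$, and $\max_t|y_t-\xi_t|=O_P(1)$. Hence, by continuous
mapping and integration by parts,
\[
 T^{-1/2}y_{\lfloor rT\rfloor}\Rightarrow
 \bar\sigma\Big(W(\eta(r))-\gamma\int_0^re^{-\gamma(r-s)}W(\eta(s))\dd s\Big)
 =\bar\sigma J(r).
\]
By \eqref{eq:resfb} with $\varrho=1$, Lemma~\ref{lem:fb} applies with $q=\eta$.
Finally, $F_2$ vanishes only at constant paths, whereas $J(1)-J(0)$ is a
nondegenerate normal variable. \qed

\subsection{Proof of Lemma \ref{lem:var}}

(a) Write $p_j\sim_\nu q_j$ if $T^{-1}\sum_j|p_j-q_j|^\nu\pto0$. By Jensen's
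inequality, this relation is preserved by the moving average
$(Qp)_j=B^{-1}\sum_{t=1}^Bp_{j+t}$. From \eqref{eq:res}, $\hat u_j\sim_4u_j$.
Hence $\bar u_T\pto0$, and the Cauchy-Schwarz inequality gives
$\hat u_j^2\sim_2u_j^2$ and $(\hat u_j-\bar u_T)^2\sim_2u_j^2$. By \eqref{eq:mom}
and \eqref{eq:cont}, $(Qu)_j\sim_40$ and $(Qu^2)_j\sim_2\sigma_{j+1}^2$. Thus
\[
 s_j^2=(Q\hat u^2)_j-(Q\hat u)_j^2\sim_2\sigma_{j+1}^2.
\]
After division by $T$, the denominator of $\hat\kappa^2$ tends to $\bar\sigma^2$.
By the Cauchy-Schwarz inequality, the numerator becomes
$T^{-1}\sum_ju_{j+1}^2\sigma_{j+1}^2+o_P(1)\pto\int_0^1\sigma^4(r)\dd r$.

(b) We have $V_k=\sum_{t=2}^k\hat u_t^2-(k-1)\bar u_k^2$. By \eqref{eq:resfb},
uniformly in $k$,
\begin{equation}\label{eq:mean}
 \sqrt{k-1}\,\bar u_k=\frac{S_k-S_1}{\sqrt{k-1}}+O_P(1).
\end{equation}
The fractions have bounded fourth moments, so their maximum modulus is
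$O_P(T^{1/4})$. The first two claims now follow from \eqref{eq:resfb}. As
$\hat\eta$ is monotone and $\hat\eta(k/T)=V_k/V_T$, we also get
$\sup_s|\hat\eta(s)-\eta(s)|\pto0$. This supremum bounds
$|\eta(\hat\eta^{-1}(r))-r|$, and $\eta^{-1}$ is uniformly continuous. \qed

\subsection{Proof of Lemma \ref{lem:qv}}

Given four global parameters, the $k_t$ are almost stopping times in reversed
time. We round these parameters to a grid, apply a martingale bound at all grid
points, and check that the rounding has little effect.

The bound comes from Lemma B.1 of Bercu and Touati (2008). For square integrable
martingale differences $\zeta_i$ with conditional variances $\omega_i$, the
inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives
$E[\exp\sum_i(\pm\zeta_i-\zeta_i^2/2-\omega_i/2)]\le1$. By Markov's inequality and a
union bound, with probability tending to one, all members of any family of
$T^{O(1)}$ such sequences satisfy
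\begin{equation}\label{eq:exp}
 \Big|\sum_i\zeta_i\Big|\le\sum_i(\zeta_i^2+\omega_i)+C\log T.
\end{equation}

Fix $r>0$, and let $n=\lfloor rT\rfloor$ and $\delta=T^{-3/4}$. Let $H_k=TV_k/V_T$,
with $H_{T+1}=T$. The jump of $T\hat\eta$ at $k/T$ is
$\lambda_k=\Delta H_k/(k-1)$, so that
\begin{equation}\label{eq:kt}
 H_{k_t-1}\le H_{k_t}-\lambda_{k_t}\le t\le H_{k_t+1}.
\end{equation}

\emph{Step 1: Reversing time.} For $\theta\in\mathbb R^3\times(0,\infty)$, run the
recursion $x_{j-1}=(x_j-u_j)/\rho$ backward from the value $T^{1/2}\theta_1$ at time
$T$. Add the trend to obtain $y_j(\theta)$, and let
$z_j=y_j(\theta)-(\rho-\theta_2/T)y_{j-1}(\theta)$. For $2\le k\le T$, define
\[
 H_k(\theta)=T+\frac1{\theta_4}\bigg[(T-1)\theta_3^2-\sum_{j>k}z_j^2
 -\frac1{k-1}\Big((T-1)\theta_3-\sum_{j>k}z_j\Big)^2\bigg].
\]
This is a quadratic polynomial in $u_{k+1},\dots,u_T$. Let $\mathcal G_k$ be the
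$\sigma$-field generated by these variables. At
$\hat\theta=(T^{-1/2}x_T,\,T(\rho-\hat\rho),\,\bar u_T,\,V_T/T)$ we have
$z_j=\hat u_j$ and $H_k(\hat\theta)=H_k$.

Let $\Theta=[-\Lambda,\Lambda]^3\times[1/\Lambda,\Lambda]$. The event that
$\hat\theta\in\Theta$ and $\max_t|u_t|\le T$ has probability arbitrarily close to
one for large $\Lambda$ and $T$, so it suffices to prove convergence on this event
with $\Lambda$ fixed. There, the gradients of all $H_k(\cdot)$ on $\Theta$ are
bounded by a fixed power of $T$, because $\rho^{-T}$ is bounded. Hence a
deterministic grid of $T^{O(1)}$ points in $\Theta$ contains a random point
$\theta^*$ with
\begin{equation}\label{eq:grid}
 \max_k|H_k(\theta^*)-H_k|\le\delta.
\end{equation}
Let $k_t(\theta)=\max\{k:H_k(\theta)\le t\}$, with $\max\emptyset=2$, and
$k_t^*=k_t(\theta^*)$. Since $H_2=0$, the set defining $k_t^*$ is not empty. For
fixed $\theta$, we have $\{k_t(\theta)\ge k\}\in\mathcal G_k$.

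\emph{Step 2: The rounded times.} Let $R_k(\theta)=S_{k_t(\theta)}-S_k$ if
$k_{t-1}(\theta)<k\le k_t(\theta)$ for some $2\le t\le n$, and $R_k(\theta)=0$
otherwise. This variable is $\mathcal G_k$-measurable, so the $R_k(\theta)u_k$ are
martingale differences in decreasing $k$.

If $k_{t-1}^*<k\le k_t^*$, then $H_{k_t^*}-H_k\le1+2\delta$. By
Lemma~\ref{lem:var}(b) and Kolmogorov's inequality, the sum of $u_j^2+\sigma_j^2$
over $k<j\le k_t^*$ is thus $O_P(T^{1/2})$, uniformly in $k$. Applying
\eqref{eq:exp} to $T^{-1/4}u_j$ on all intervals gives
$\max_k|R_k(\theta^*)|=O_P(T^{1/4}\log T)$. Applying it to $T^{-3/4}R_k(\theta)u_k$
at all grid points then gives
\begin{equation}\label{eq:rounded}
 \sum_{t=2}^n(S_{k_t^*}-S_{k_{t-1}^*})^2-\sum_{k_1^*<k\le k_n^*}u_k^2
 =2\sum_kR_k(\theta^*)u_k=O_P(T^{3/4}\log^2T).
\end{equation}

\emph{Step 3: Few $H_k$ are close to an integer.} We show that
\[
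 \mathcal B=\{2\le k\le T:\dist(H_k,\mathbb Z)\le\delta\text{ or }
 \lambda_k>\delta\}
\]
has $o_P(T)$ elements. Since $\sum_k(k-1)\lambda_k=T$, at most
$\sqrt{2T/\delta}=o(T)$ indices satisfy $\lambda_k>\delta$. By \eqref{eq:grid}, the
number of the others is at most $\sum_k\chi_k(\theta^*)$, where $\chi_k(\theta)$ is
the indicator of $\dist(H_k(\theta),\mathbb Z)\le2\delta$.

We use the decoupling argument of Costello et al.\ (2006). Let
$L=\lfloor T^{1/2}\rfloor$ and $k\le T-2L$. Given $\mathcal G_{k+2L}$, the indicator
$\chi_k(\theta)$ is a function $\chi(X,Y)$ of $X=(u_i)_{k<i\le k+L}$ and
$Y=(u_l)_{k+L<l\le k+2L}$. With primes now denoting independent copies, two
applications of the Cauchy-Schwarz inequality give
\[
 E[\chi(X,Y)]^4\le E[\chi(X,Y)\chi(X',Y)\chi(X,Y')\chi(X',Y')].
\]
The alternating sum of the four corresponding values of $H_k(\theta)$ is
\[
 \Gamma=\sum_{i,l}\partial_i\partial_lH_k(\theta)\,(u_i-u_i')(u_l-u_l'),
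 \qquad \partial_i=\partial/\partial u_i,
\]
and its coefficients are deterministic. Therefore
\[
 E[\chi_k(\theta)\mid\mathcal G_{k+2L}]\le
 p_k(\theta):=P\big(\dist(\Gamma,\mathbb Z)\le8\delta\big)^{1/4}.
\]
Let $k=\lceil sT\rceil$ with $0<s<1$. From
$\partial_iz_j=1_{\{j=i\}}-(\theta_2/T)\rho^{j-1-i}1_{\{j\le i\}}$, we obtain,
uniformly in $i$, $l$, and $\theta\in\Theta$,
\[
 \frac{\theta_4}2\,\partial_i\partial_lH_k(\theta)
 =-\sum_{j>k}\partial_iz_j\,\partial_lz_j
 -\frac1{k-1}\sum_{j>k}\partial_iz_j\sum_{j>k}\partial_lz_j
 =\frac{\theta_2-1/s}{T}+O(L/T^2).
\]
Let $\theta$ run through a sequence with limit $\vartheta\in\Theta$. The terms of
$\Gamma$ are uncorrelated, so the remainders contribute $O_P(L^2/T^2)$. Lyapunov's
theorem and the right-continuity of $\sigma$ yield
\[
 (T/L)\,\Gamma\dto4\vartheta_4^{-1}(\vartheta_2-1/s)\,\sigma^2(s)Z_1Z_2,
\]
with independent standard normal $Z_1,Z_2$. Since $\delta=o(L/T)$ and $L/T\to0$, it
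follows that $P(8\delta<|\Gamma|<1/2)\to1$, and so $p_k(\theta)\to0$, unless
$s\vartheta_2=1$. Bounded convergence in $s$ and compactness of $\Theta$ give
$\sup_{\theta\in\Theta}\sum_kp_k(\theta)=o(T)$.

On each residue class modulo $2L$, the variables
$\chi_k(\theta)-E[\chi_k(\theta)\mid\mathcal G_{k+2L}]$ form $O(T^{1/2})$ bounded
martingale differences in decreasing $k$. Multiplying them by $T^{-1/4}$ and
applying \eqref{eq:exp} bounds each class sum by $CT^{1/4}\log T$, at all grid
points. Hence $\sum_k\chi_k(\theta^*)\le o(T)+O_P(T^{3/4}\log T)$, as required.

\emph{Step 4: Removing the rounding.} Let $I_t$ be the set of integers in
$(\min(k_t,k_t^*),\max(k_t,k_t^*)]$. By \eqref{eq:kt}, \eqref{eq:grid}, and the
monotonicity of $H_k$, every $k\in I_t$ satisfies $|H_k-t|\le\delta$, except
possibly the last one, which then satisfies $t\le H_k\le t+\lambda_k$. Thus
$I_t\subset\mathcal B$, and each $k$ belongs to at most $2+\lambda_k$ of the sets
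$I_t$.

Let $I_t^\circ$ be $I_t$ without its first and last element. These sets are
disjoint, and
$\sum_{k\in I_t^\circ}e_k^2\le\sum_{k\in I_t^\circ}\Delta V_k\le2\delta V_T/T$. Split
$\sum_{k\in I_t}u_k$ into its end terms, the sum of $e_k$ over $I_t^\circ$, and the
sum of $u_k-e_k$ over $I_t^\circ$. The Cauchy-Schwarz inequality gives
\[
 \frac14\sum_t(S_{k_t}-S_{k_t^*})^2\le
 \sum_{k\in\mathcal B}(2+\lambda_k)u_k^2+2\delta V_T
 +\Big(\sum_{k\in\mathcal B}|u_k-e_k|\Big)^2.
\]
The right side is $o_P(T)$. Indeed,
$\sum_{k\in\mathcal B}u_k^2\le(|\mathcal B|\sum_ku_k^4)^{1/2}=o_P(T)$.
Lemma~\ref{lem:var}(b) gives $\max_k\Delta H_k=O_P(T^{1/2})$, so that
$\sum_k\lambda_ku_k^2=O_P(T^{1/2}\log T)$. Finally,
$u_k-e_k=(u_k-\hat u_k)+\bar u_k$ satisfies $\sum_k|u_k-e_k|^{3/2}=O_P(T^{1/4})$ by
\eqref{eq:resfb} and \eqref{eq:mean}, and H\"older's inequality bounds the last
term by $|\mathcal B|^{2/3}O_P(T^{1/3})$.

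In addition, by \eqref{eq:resfb} and Lemma~\ref{lem:var}(b),
\[
 \sum_{t=2}^T\big(\Delta\tilde y_t-(S_{k_t}-S_{k_{t-1}})\big)^2
 \le\max_t(k_t-k_{t-1})\sum_{k=2}^T(\Delta y_k-u_k)^2=o_P(T).
\]
The vectors $(\Delta\tilde y_t)_{t=2}^n$ and $(S_{k_t^*}-S_{k_{t-1}^*})_{t=2}^n$ are
therefore at distance $o_P(T^{1/2})$. As $|k_t-k_t^*|\le|\mathcal B|$, we have
$k_1^*/T\pto0$ and $k_n^*/T\pto\eta^{-1}(r)$. By \eqref{eq:rounded}, the second
vector has squared length $T\bar\sigma^2r+o_P(T)$, and hence so does the first.
\qed

\subsection{Proof of Theorem \ref{thm:main}}

(a) Since $v_T^2\to2/3$, Theorem~\ref{thm:sb} and Lemma~\ref{lem:var}(a) give
$\hat\kappa^2v_T^2\Y_2(y)\pto\frac13\int_0^1\sigma^4(r)\dd r$. This is the limiting
variance of $\Y_1(y)$, and Slutsky's theorem applies.

(b) As $J$ is continuous, Theorem~\ref{thm:fb} and Lemma~\ref{lem:var}(b) give
$T^{-1/2}\tilde y_{\lfloor rT\rfloor}\Rightarrow\bar\sigma G(r)$. By
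Lemma~\ref{lem:qv}, we may apply Lemma~\ref{lem:fb} to $\tilde y$ with $q(r)=r$. We
have $\hat\sigma\pto\bar\sigma$, and $F_2(G)>0$ almost surely because
$G(1)-G(0)=J(1)$. Hence $\tau\text{-FB}\dto F_1(G,q)/\sqrt{F_2(G)}$, which is the
stated ratio. \qed

\end{document}
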